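# Beating the Kikuchi Tradeoff for Tensor PCA Is as Hard as Beating the Subexponential Tradeoff for Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study order-$k$ tensor PCA in dimension $N$ below its algorithmic threshold, for a fixed $k\ge3$. At signal-to-noise ratio $\lambda=(N/\ell)^{(k-2)/4}$, the best known algorithms take time $N^{O(\ell)}$. Lower bounds of comparable strength were known only in restricted models of computation. We give an average-case reduction to tensor PCA that preserves $\ell$ up to a constant factor. It starts from a matrix problem: sparse PCA in the spiked Wishart model, with dimension a fixed power of the sample size. If the known subexponential algorithms for that problem have the optimal exponent, then weak recovery in tensor PCA at $\lambda=N^\alpha$ requires time $\exp(N^{1-4\alpha/(k-2)-o(1)})$. This holds for all algorithms, all orders $k\ge 3$, and all $0\le\alpha<(k-2)/4$. The same bound holds for certifying the injective norm of a random tensor and, for even $k$, for detection.

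## 1 Introduction

In tensor principal components analysis (tensor PCA) [RM14], a unit vector $v\in\mathbb R^N$ is drawn uniformly at random and we are given
$$Y=\lambda\sqrt N\,v^{\otimes k}+G. \tag{1}$$
Here $k\ge3$ is fixed, and $G$ is obtained by symmetrizing a tensor with i.i.d. $\mathcal N(0,1)$ entries. *Weak recovery* asks for a unit vector whose absolute correlation with $v$ is bounded away from zero. Exhaustive search achieves this once $\lambda$ is a large constant. Known polynomial-time algorithms need $\lambda\gtrsim\lambda_{\rm ALG}=N^{(k-2)/4}$. Spectral and sum-of-squares methods attain this threshold [HSS15], and Das and Schramm [DS26a, DS26b] recently attained it with averaged and annealed Markov chains.

The threshold $\lambda_{\rm ALG}$ is one end of a curve. Define the *level* of an instance by
$$\ell\doteq N\lambda^{-4/(k-2)},\qquad\text{so that}\qquad \lambda=(N/\ell)^{(k-2)/4}.$$
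The sum-of-squares and Kikuchi hierarchies solve the standard versions of the problem in time $\exp(\tilde O(\ell))$ [BGL17, RRS17, WEM19], and refined analyses give $N^{O(\ell)}$ [KX26, Li25]. This *Kikuchi tradeoff* joins polynomial time at $\lambda_{\rm ALG}$ to exponential time at constant $\lambda$. It is widely believed to be optimal, and it is the baseline for a quartic quantum speedup [SOKB25].

The evidence for optimality comes from restricted models. Low-degree polynomials obey the same tradeoff [KWB22], and there are subexponential lower bounds for sum-of-squares [HKP+17, PR22]. Reductions apply to all algorithms, but the known ones give much less than $\exp(\ell)$. Those of [ZX18, BB20] start from hypergraph planted clique, which can be solved in quasipolynomial time. Bresler and Harbuzova [BH26] start from noisy XOR of large arity. They obtain the right threshold, but the level of their input is at most the square root of the level of their output. This leaves the following question.

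> *Can the running time of tensor PCA throughout its hard phase be derived, for all algorithms, from the hardness of a simpler problem?*

We show that it can, and that the simpler problem may be taken to be sparse PCA.

### 1.1 Our Results

In sparse PCA [JL09], we observe $N$ samples from $\mathcal N(0,I_M+\beta xx^\top)$, where $x$ has about $K$ nonzero coordinates and norm about one. Ordinary PCA succeeds when $\beta>\sqrt{M/N}$ [BBP05]. We stay a constant factor below this value, and write
$$\beta=\kappa\sqrt{M/N},\qquad K=\sqrt{LM},\qquad \kappa\in(0,1).$$
We use the sparse Rademacher prior $x=\xi/\sqrt K$. The coordinates of $\xi$ are independent, equal to $1$ and to $-1$ with probability $K/(2M)$ each, and zero otherwise. The samples are the columns of
$$X=\sqrt{\beta/K}\;\xi u^\top+W\in\mathbb R^{M\times N}, \tag{2}$$
where $u\sim\mathcal N(0,I_N)$ and $W$ has i.i.d. $\mathcal N(0,1)$ entries. We call (2) the *planted law*, $X=W$ the *null law*, and the pair $\mathrm{SPCA}(M,N,L,\kappa)$. An algorithm *detects* if it identifies the law with probability $1-o(1)$.

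Ding, Kunisky, Wein and Bandeira [DKWB24] and Holtzman, Soffer and Vilenchik [HSV20] gave algorithms for this problem with running time $\exp(\tilde O(L))$; see [dKNS20, Nov23] for refinements. The first of these papers also gave low-degree evidence that the exponent is optimal. Our hypothesis is this optimality, when the dimension is polynomial in the sample size.

**Hypothesis 1.1 (Sparse PCA Tradeoff).** *There is a $\kappa\in(0,1)$ such that, for every integer $C\ge1$ and all $\delta,\gamma\in(0,1)$, no algorithm with running time $\exp(L^{1-\gamma})$ detects in $\mathrm{SPCA}(N^C,N,L,\kappa)$ with $L=N^\delta$.*

Our reduction is built on Algorithm 1, which forms a moment tensor from the *rows* of the data matrix. We write $X_a\in\mathbb R^N$ for row $a$ of $X$.

---

**Algorithm 1: Row Moment Tensor**

**Input:** matrices $X^{(1)},\dots,X^{(k)}\in\mathbb R^{M\times N}$ and signs $w\in\{\pm1\}^M$.

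1. Form $B\in\mathbb R^{M\times N^{k-1}}$ with rows $B_a=M^{-1/2}\,w_a\,X^{(2)}_a\otimes\cdots\otimes X^{(k)}_a$. Set $\Sigma=B^\top B$.
2. If $\|\Sigma\|_{\rm op}>2$, output a fresh tensor with i.i.d. $\mathcal N(0,1)$ entries and stop.
3. Draw $F\in\mathbb R^{N\times N^{k-1}}$ with i.i.d. rows of law $\mathcal N(0,2I-\Sigma)$.

**Output:** $T(w)=\big((X^{(1)})^\top B+F\big)/\sqrt2$, read as an element of $(\mathbb R^N)^{\otimes k}$.

---

For even $k$, one call with $w=(1,\dots,1)$ suffices.

**Theorem 1.2 (Informal).** *Let $k\ge4$ be even. If weak recovery at level $\ell$ is possible in time $t$, then $\mathrm{SPCA}(N^{2k},N,L,\kappa)$ with $L\asymp\ell$ can be solved in time $t\cdot\mathrm{poly}(N)$.*

For odd $k$, the positive and negative coordinates of $\xi$ cancel in the moment tensor. Algorithm 2 prevents this by guessing $m$ of them, where $m$ is much smaller than the number of guesses that known algorithms need for sparse PCA.

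---

**Algorithm 2: From Sparse PCA to Tensor PCA**

**Input:** a matrix $X\in\mathbb R^{M\times N}$ and an integer $m\ge1$.

1. Split $X$ into copies $X^{(1)},\dots,X^{(k+4)}$ with independent noise (Lemma 3.1).
2. If $k$ is even, let $\mathcal W$ consist of the all-ones vector. If $k$ is odd, let $\mathcal W$ consist of the vectors $\operatorname{sgn}\big(X^{(k+2)}(X^{(k+1)})^\top s\big)$, one for each $s\in\{0,\pm1\}^M$ with exactly $m$ nonzero entries.
3. Run Algorithm 1 on $X^{(1)},\dots,X^{(k)}$ for each $w\in\mathcal W$.

**Output:** the tensors $(T(w))_{w\in\mathcal W}$ and the unused copies $X^{(k+3)},X^{(k+4)}$.

---

**Theorem 1.3 (Informal).** *Let $k\ge3$ and $\varepsilon>0$. If an algorithm with running time $t$ achieves weak recovery at level $\ell$ with probability $p$, then $\mathrm{SPCA}(N^{2k},N,L,\kappa)$ with $L\asymp_\varepsilon\ell$ can be solved in time $N^{\varepsilon L}\cdot t\,p^{-4}\cdot\mathrm{poly}(N)$.*

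Theorem 6.1 is the formal version of both statements. Section 7 proves analogues for two other tasks. *Certification* asks for a proof that $\max_{\|z\|=1}\langle G,z^{\otimes k}\rangle<\lambda\sqrt N$. *Detection* asks for a test that tells (1) from $G$. The reductions are unconditional, and together they give the following lower bound.

**Corollary 1.4 (Optimality of the Kikuchi Tradeoff).** *Assume Hypothesis 1.1. Let $k\ge3$, let $\lambda=N^\alpha$ with $0\le\alpha<\frac{k-2}4$, and let*
$$0<\delta_0<1-\frac{4\alpha}{k-2}.$$
*No algorithm with running time $\exp(N^{\delta_0})$ achieves weak recovery or certification with probability at least $\exp(-N^{\delta_0})$. For even $k$, no such algorithm achieves detection with constant advantage.*

**Remark 1.5.** Suppose a Markov chain can be simulated in time $t$ and, with probability $p$, visits a state correlated with $v$. Returning a random visited state achieves weak recovery with probability at least $p/t$. So the corollary also bounds the hitting times of all efficiently simulable chains, with any averaging or annealing. It concerns $\lambda\ll\lambda_{\rm ALG}$ only, and does not settle the conjecture of [BGJ20] on plain Langevin dynamics above $\lambda_{\rm ALG}$.

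**Remark 1.6.** We use Hypothesis 1.1 at $M=N^{2k}$. Our proof does not cover the proportional regime $M\asymp N$, or detection for odd $k$. It does extend to the Ising prior $v\in\{\pm N^{-1/2}\}^N$ if $u$ in (2) has i.i.d. signs. One replaces the random rotations below by random sign flips.

Several ingredients have precedents. Gaussian cloning appears in [BBH18]. Reductions through Gram matrices, the order-two analogue of Algorithm 1, appear in [BB19, BH25, BH26], and [BH25] multiplies two independent copies as we do. Adding noise of complementary covariance is used in [BB20]. Gaussian limits of moment tensors were studied in [Mik22], and the analogy between tensor PCA and non-Gaussian component analysis in [DH24]. Guessing part of the support is the idea behind [DKWB24, HSV20]. Boosting a success probability by resampling is in the spirit of [HS23]. Our contribution is to match the two subexponential tradeoffs, with only a constant-factor loss and at every order.

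### Organization

Section 2 explains the main ideas, and Section 3 collects tools. Section 4 analyzes Algorithm 1, and Section 5 analyzes Algorithm 2. Section 6 treats recovery. Section 7 treats certification and detection, and proves Corollary 1.4.

## 2 Proof Sketch

### 2.1 Why the Two Tradeoffs Agree

Read the matrix (2) row by row. Most of its $M$ rows are standard Gaussian vectors in $\mathbb R^N$. The other $K$ rows are shifted by $\pm\mu$, where $\mu$ is parallel to $u$ and
$$\|\mu\|^2\asymp\beta N/K\asymp\sqrt{N/L}.$$
Sum the $k$-th tensor powers of the rows and divide by $\sqrt M$, so that the noise has entries of unit size. For even $k$, the shifted rows contribute $(K/\sqrt M)\,\mu^{\otimes k}$. This spike has norm of order
$$\sqrt L\,(N/L)^{k/4}=\sqrt N\,(N/L)^{(k-2)/4},$$
which is the signal strength of tensor PCA at level $L$. The sparse vector has been summed out, and the direction of the spike is uniform on the sphere.

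### 2.2 Making the Noise Gaussian

An algorithm for (1) need only work when the noise is Gaussian. We therefore take the $k$ tensor factors from $k$ copies of $X$ with independent noise. Given the last $k-1$ copies, the tensor is linear in the first, so it is Gaussian. Its covariance is known to us, and Step 3 of Algorithm 1 completes it to the identity. What remains is an error in the mean, which is small when $M=N^{2k}$.

### 2.3 Odd Orders

For odd $k$, we need signs $w$ correlated with $\xi$. The signed sum of $m$ shifted rows has correlation about $\sqrt{m/N}\,\|\mu\|$ with the direction of $\mu$. Projecting another shifted row onto this direction gives a Gaussian whose mean has size about $\sqrt{m/L}$. The sign of this projection therefore retains a fraction $\sqrt{m/L}$ of the spike. With $m=\varepsilon L$, we lose a constant factor in the signal and pay $M^{O(\varepsilon L)}$ to try all guesses.

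### 2.4 Using an Unreliable Algorithm

We do not know the exact strength of the spike, and the given algorithm may rarely succeed. We handle both issues by running it many times on $\rho T+\sqrt{1-\rho^2}\,Z'$, with fresh noise $Z'$ and with $\rho\le1/2$ ranging over a grid. Reverse hypercontractivity shows that, for most $T$, these runs succeed with probability polynomial in $p$. The two unused copies of $X$ then select a good answer and convert it into $\xi$.

## 3 Notation and Preliminaries

For tensors, $\|\cdot\|$ is the Euclidean norm of the entries, and $\operatorname{Sym}$ averages over permutations of the indices. A *standard Gaussian* array has i.i.d. $\mathcal N(0,1)$ entries, so $G=\operatorname{Sym}(Z)$ for a standard Gaussian $Z$. We write $\|\xi\|_0$ for the number of nonzero entries of $\xi$. "With high probability" means with probability $1-o(1)$. As is customary for Gaussian models, algorithms are randomized and may use real arithmetic and Gaussian samples.

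From Section 4 on, $k\ge3$ and $\kappa\in(0,1)$ are fixed, $N$ is large, and
$$M=N^{2k},\qquad h=k+4,\qquad 1\le m\le L\le N/\log^3N. \tag{3}$$

### 3.1 Gaussian Cloning and Resampling

**Lemma 3.1 (Cloning).** *Let $X=S+W$, with $S$ fixed and $W$ standard Gaussian. From $X$ we can generate, in polynomial time, matrices $X^{(j)}=S/\sqrt h+W^{(j)}$ for $j\le h$, where the $W^{(j)}$ are independent and standard Gaussian.*

*Proof.* Append $h-1$ fresh standard Gaussian matrices to $X$. Mix the $h$ matrices by an orthogonal $h\times h$ matrix whose first column is $(1,\dots,1)/\sqrt h$. ∎

For $\rho\in[0,1)$ and a bounded $f:\mathbb R^d\to\mathbb R$, let
$$P_\rho f(z)\doteq\mathbb E\,f\big(\rho z+\sqrt{1-\rho^2}\,Z'\big),$$
where $Z'$ is standard Gaussian. Borell's reverse hypercontractive inequality [Bor82] states that, for $f,g\ge0$ and a standard Gaussian $Z$,
$$\mathbb E[f(Z)P_\rho g(Z)]\ge(\mathbb Ef^a)^{1/a}(\mathbb Eg^b)^{1/b}\quad\text{if } a,b\in(0,1),\ (1-a)(1-b)\ge\rho^2.$$

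**Lemma 3.2 (Resampling).** *Let $f:\mathbb R^d\to[0,1]$ satisfy $\mathbb Ef(Z)\ge p>0$. Let $\|b\|\le1$, $\rho\in[0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $Z$,*
$$\mathbb E_{Z'}f\big(b+\rho Z+\sqrt{1-\rho^2}\,Z'\big)\ge\delta p^4/8.$$

*Proof.* Let $g=f(b+\cdot)$ and $q=\mathbb Eg(Z)$. A change of measure and Cauchy–Schwarz give
$$p\le\mathbb E\big[g(Z)e^{-\langle b,Z\rangle-\|b\|^2/2}\big]\le\sqrt q\;e^{\|b\|^2/2},$$
so $q\ge p^2/e$. Let $U=\{z:P_\rho g(z)<\delta q^2\}$. Borell's inequality with both exponents $1/2$, together with $\sqrt g\ge g$, gives
$$\delta q^2\,\mathbb P(U)\ge\mathbb E[\mathbf 1_UP_\rho g]\ge\mathbb P(U)^2q^2.$$
Hence $\mathbb P(U)\le\delta$. Outside $U$ we have $P_\rho g\ge\delta p^4/e^2\ge\delta p^4/8$. ∎

### 3.2 Low-Degree Evidence for the Hypothesis

The next lemma is a version of the low-degree bound of [DKWB24]. The reductions do not use it. We include it to confirm that the evidence for Hypothesis 1.1 holds at every aspect ratio. Such bounds are evidence only, since they do not imply hardness in general [Mao26].

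**Lemma 3.3.** *Let $\kappa\le1/8$ and $D\le L\le\min\{M,N\}$. Every polynomial $f$ of degree at most $D$ satisfies $(\mathbb E_{\rm planted}f)^2\le\frac43\,\mathbb E_{\rm null}f^2$.*

*Proof.* By the formula for additive Gaussian models [KWB22], the best constant is
$$\sum_{d\le D}\frac1{d!}\Big(\frac{\kappa}{\sqrt{NL}}\Big)^d\,\mathbb E\langle\xi,\xi'\rangle^d\;\mathbb E\langle u,u'\rangle^d,$$
where primes denote independent copies. The odd terms vanish. For $0\le t\le1$,
$$\mathbb E\cosh(t\langle\xi,\xi'\rangle)=\Big(1+\frac LM(\cosh t-1)\Big)^M\le e^{Lt^2}.$$
For even $d\ge2$, the choice $t=\sqrt{d/L}$ gives $\mathbb E\langle\xi,\xi'\rangle^d\le d!\,(L/d)^{d/2}e^d$. Also $\mathbb E\langle u,u'\rangle^d=(d-1)!!\,\mathbb E\|u\|^d\le(2dN)^{d/2}$. Thus term $d$ is at most $(\sqrt2e\kappa)^d\le2^{-d}$, and the sum is at most $4/3$. ∎

## 4 Row Moment Tensors

This section shows that Algorithm 1 outputs a rank-one tensor, plus exactly Gaussian noise, plus a small error.

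**Theorem 4.1 (Signal-Noise Decomposition of the Row Moment Tensor).** *Fix $w\in\{\pm1\}^M$, $\xi\in\{0,\pm1\}^M$ and $\mu\in\mathbb R^N$, with $\|\xi\|_0\le2\sqrt{LM}$ and $\|\mu\|^2\le\sqrt{N/L}$. Let $X^{(j)}=\xi\mu^\top+W^{(j)}$ for $j\le k$, where the $W^{(j)}$ are independent and standard Gaussian. Then*
$$T(w)=\frac{A(w)}{\sqrt2}\,\mu^{\otimes k}+E+Z,\qquad A(w)\doteq\frac1{\sqrt M}\sum_{a=1}^Mw_a\xi_a^k.$$
*Here $E$ is a function of $X^{(2)},\dots,X^{(k)}$, and $Z$ is standard Gaussian and independent of these matrices. Moreover, $\mathbb P(\|E\|>1)\le C_kN^{-1/2}$, and $E=0$ if $\mu=0$.*

*Proof.* Condition on $X^{(2)},\dots,X^{(k)}$, which determine $B$ and $\Sigma$. If $\|\Sigma\|_{\rm op}>2$, let $Z$ be the output and put $E=-A(w)\mu^{\otimes k}/\sqrt2$. Otherwise,
$$\sqrt2\,T(w)=\mu\otimes(B^\top\xi)+(W^{(1)})^\top B+F.$$
The rows of $(W^{(1)})^\top B$ are i.i.d. $\mathcal N(0,\Sigma)$. Hence $Z\doteq((W^{(1)})^\top B+F)/\sqrt2$ is standard Gaussian, and the decomposition holds with $E=E_0$, where
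$$E_0\doteq\frac1{\sqrt2}\,\mu\otimes\big(B^\top\xi-A(w)\mu^{\otimes(k-1)}\big).$$
In both cases the conditional law of $Z$ is standard Gaussian, which proves independence. In both cases $E=0$ if $\mu=0$. It remains to bound $E_0$ and $\Sigma$.

Let $\zeta_a=X_a^{(2)}\otimes\cdots\otimes X_a^{(k)}$. These vectors are independent. Each has independent factors, and $\|\mu\|^2\le N$, so
$$\mathbb E\zeta_a=\xi_a^{k-1}\mu^{\otimes(k-1)},\qquad\mathbb E\zeta_a\zeta_a^\top=(I+\xi_a^2\mu\mu^\top)^{\otimes(k-1)},$$
$$\mathbb E\|\zeta_a\|^2\le(2N)^{k-1},\qquad\mathbb E\|\zeta_a\|^4\le C_kN^{2k-2}.$$

We first bound $E_0$. The vector $B^\top\xi=M^{-1/2}\sum_aw_a\xi_a\zeta_a$ has mean $A(w)\mu^{\otimes(k-1)}$ and has $\|\xi\|_0$ nonzero summands. Since $\|\mu\|^2\|\xi\|_0\le2\sqrt{MN}$,
$$\mathbb E\|E_0\|^2\le\frac{\|\mu\|^2\|\xi\|_0}{2M}(2N)^{k-1}\le\sqrt{N/M}\,(2N)^{k-1}=2^{k-1}N^{-1/2}.$$

Next, $\Sigma=M^{-1}\sum_a\zeta_a\zeta_a^\top$. By independence,
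$$\mathbb E\|\Sigma-\mathbb E\Sigma\|^2\le M^{-2}\sum_a\mathbb E\|\zeta_a\|^4\le C_kN^{-2}.$$
The matrix $\mathbb E\Sigma-I$ is positive semidefinite, so its Euclidean norm is at most its trace. Only rows with $\xi_a\ne0$ contribute to it. Using $L\le N$, we get
$$\|\mathbb E\Sigma-I\|\le\frac{\|\xi\|_0}M(2N)^{k-1}\le2^kN^{-1/2}.$$
Therefore $\mathbb P(\|\Sigma\|_{\rm op}>2)\le\mathbb E\|\Sigma-I\|^2\le C_k/N$. Markov's inequality for $\|E_0\|^2$ and a union bound finish the proof. ∎

## 5 Signal Strength for Every Tensor Order

We now show that one of the tensors produced by Algorithm 2 has a spike of the desired strength. Put $c_0\doteq\frac{\kappa}{600h}\big(\frac\kappa{2h}\big)^{k/2}$, and define
$$(J,\lambda_*)\doteq\begin{cases}\big(1,\ \ c_0(N/L)^{(k-2)/4}\big),&k\text{ even},\\[2pt]\big((2M)^m,\ \ c_0\sqrt{m/L}\,(N/L)^{(k-2)/4}\big),&k\text{ odd}.\end{cases}\tag{4}$$
Then $|\mathcal W|\le J$, and Algorithm 2 runs in time $J\cdot\mathrm{poly}(N)$. By (3), $\log J=o(N)$.

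**Theorem 5.1 (Output of the Reduction).** *Run Algorithm 2 on an instance of $\mathrm{SPCA}(M,N,L,\kappa)$.*

1. *Under the null law, each tensor in the output list is standard Gaussian.*
2. *Under the planted law, let $v=u/\|u\|$, and let $\mathcal F$ be the $\sigma$-field generated by $\xi,u,X^{(2)},\dots,X^{(k+2)}$. There are $\mathcal F$-measurable $w^*\in\mathcal W$, $\tau^*\in\mathbb R$ and $E$ such that*
$$T(w^*)=\tau^*v^{\otimes k}+E+Z,$$
*where $Z$ is standard Gaussian and independent of $\mathcal F$. With high probability,*
$$4\lambda_*\sqrt N\le\tau^*\le2N^{k/4}\qquad\text{and}\qquad\|E\|\le1. \tag{5}$$

*Proof.* The list $\mathcal W$ is determined by $X^{(k+1)}$ and $X^{(k+2)}$. Conditioning on these and applying Theorem 4.1 with $\mu=0$ proves the first claim.

Under the planted law, Lemma 3.1 gives $X^{(j)}=\xi\mu^\top+W^{(j)}$, where $\mu=\sqrt{\beta/(Kh)}\,u$. Note that $\beta/K=\kappa/\sqrt{NL}$. With high probability, $\|\xi\|_0$ and $\|u\|^2$ are within a factor of two of their means, and then
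$$\tfrac12\sqrt{LM}\le\|\xi\|_0\le2\sqrt{LM},\qquad\frac\kappa{2h}\sqrt{N/L}\le\|\mu\|^2\le\sqrt{N/L}. \tag{6}$$
Fix $\xi$ and $u$ satisfying (6). We will choose $w^*\in\mathcal W$, depending only on $\xi$, $X^{(k+1)}$ and $X^{(k+2)}$, such that with high probability
$$A(w^*)\ge\frac{\sqrt L}2\quad(k\text{ even}),\qquad A(w^*)\ge\frac{\kappa\sqrt m}{96h}\quad(k\text{ odd}). \tag{7}$$

Given (7), condition also on $X^{(k+1)}$ and $X^{(k+2)}$, and apply Theorem 4.1. It gives the decomposition with $\tau^*=A(w^*)\|\mu\|^k/\sqrt2$, and the bound on $E$. (The decomposition itself does not use (6), so outside that event we may take any $w^*$.) The lower bound on $\tau^*$ follows from (6), (7) and $4\cdot96\sqrt2<600$. The upper bound follows from $A(w^*)\le2\sqrt L$ and (6).

For even $k$, the all-ones vector has $A=\|\xi\|_0/\sqrt M$, which proves (7).

For odd $k$, let $s$ agree with $\xi$ on the first $m$ coordinates of its support, and vanish elsewhere. This is possible because $\|\xi\|_0\ge L\ge m$. Put
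$$y\doteq(X^{(k+1)})^\top s=m\mu+\sqrt m\,g,\qquad w^*\doteq\operatorname{sgn}(X^{(k+2)}y),$$
where $g\sim\mathcal N(0,I_N)$. By (3) and (6), $\|\mu\|\to\infty$ and $m\|\mu\|^2\le N$. Hence, with high probability,
$$\langle\mu,y\rangle\ge\tfrac12m\|\mu\|^2,\qquad\|y\|\le m\|\mu\|+2\sqrt{mN}\le3\sqrt{mN}.$$
On this event,
$$\theta\doteq\frac{\langle\mu,y\rangle}{\|y\|}\ge\frac{\sqrt m\,\|\mu\|^2}{6\sqrt N}\ge\theta_0\doteq\frac\kappa{12h}\sqrt{m/L}.$$

Given $y$, the variables $w_a^*\xi_a$ with $\xi_a\ne0$ are independent, each distributed as the sign of $\mathcal N(\theta,1)$. Their mean is $2\Phi(\theta)-1$, where $\Phi$ is the normal distribution function. This is at least $\theta_0/2$, because $\theta_0\le1$. Since $\xi_a^k=\xi_a$, the sum $A(w^*)$ has conditional mean at least
$$\frac{\sqrt L}2\cdot\frac{\theta_0}2=\frac{\kappa\sqrt m}{48h},$$
and conditional variance at most $\|\xi\|_0/M=o(1)$. Chebyshev's inequality gives (7). ∎

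## 6 Hardness of Recovery

This section proves the formal version of Theorems 1.2 and 1.3. For the latter, take $m=\lceil\varepsilon L/(2k+1)\rceil$, so that $J\le N^{\varepsilon L}\,\mathrm{poly}(N)$.

**Theorem 6.1 (Reduction to Weak Recovery).** *Assume (3), define $J$ and $\lambda_*$ by (4), and let $0\le\lambda\le\lambda_*$. Fix $\eta>0$. Suppose an algorithm $\mathcal A$ runs in time $t$ and, given (1), returns a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\ge\eta$ with probability at least $p$, where $\log(1/p)=o(N)$.*

*Then there is an algorithm for $\mathrm{SPCA}(M,N,L,\kappa)$ with running time $J\,t\,p^{-4}\,\mathrm{poly}(N)$ which, with high probability, outputs $\pm\xi$ under the planted law and $0$ under the null law.*

The first lemma below produces a list that contains a good vector. The second extracts $\xi$ from such a list.

### 6.1 Producing a List of Candidates

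Write $\tau=\lambda\sqrt N$ and $\mathcal R=[0,1/2]\cap N^{-k}\mathbb Z$. When (5) holds and $\lambda\le\lambda_*$, rounding $\tau/\tau^*$ down gives an $\mathcal F$-measurable $\rho^*\in\mathcal R$. It satisfies
$$\rho^*T(w^*)=\tau v^{\otimes k}+b+\rho^*Z,\qquad\|b\|\le2N^{-3k/4}+\rho^*\le1, \tag{8}$$
where $b=(\rho^*\tau^*-\tau)v^{\otimes k}+\rho^*E$ is also $\mathcal F$-measurable.

**Lemma 6.2.** *Under the assumptions of Theorem 6.1, we can compute from $(T(w))_{w\in\mathcal W}$, in time $J\,t\,p^{-4}\,\mathrm{poly}(N)$, a list $\mathcal V$ of unit vectors with $\log|\mathcal V|=o(N)$. Under the planted law, with high probability some $z\in\mathcal V$ has $|\langle z,v\rangle|\ge\eta$.*

*Proof.* For a tensor $S$, let
$$\mathcal A'(S)\doteq O^\top\mathcal A\big(\operatorname{Sym}(O^{\otimes k}S)\big),$$
where $O$ is a fresh Haar orthogonal matrix. For each $w\in\mathcal W$ and $\rho\in\mathcal R$, run $\mathcal A'$ on $\rho T(w)+\sqrt{1-\rho^2}\,Z'$. Repeat each run $R=\lceil N^2p^{-4}\rceil$ times, with a fresh standard Gaussian $Z'$ each time. Let $\mathcal V$ list all the outputs. The bounds on the running time and on $|\mathcal V|$ follow.

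Condition on $\mathcal F$, and suppose that (5) holds. Define
$$f(S)\doteq\mathbb P\big(|\langle\mathcal A'(\tau v^{\otimes k}+S),v\rangle|\ge\eta\big),$$
where the probability is over the randomness of $\mathcal A'$. If $S$ is standard Gaussian, then $\operatorname{Sym}(O^{\otimes k}(\tau v^{\otimes k}+S))$ has exactly the law (1), with spike $Ov$. Hence $\mathbb Ef(Z)\ge p$.

Apply Lemma 3.2 with $\delta=1/N$, using (8). With probability at least $1-1/N$ over $Z$, each run at $(w^*,\rho^*)$ succeeds with probability at least $p^4/(8N)$. These runs are independent given $Z$, so all $R$ of them fail with probability at most $e^{-N/8}$. ∎

### 6.2 Selecting and Rounding a Candidate

**Lemma 6.3.** *Let $\mathcal V$ be a fixed list of unit vectors with $\log|\mathcal V|=o(N)$. Let $\hat z\in\mathcal V$ maximize $\|X^{(k+3)}z\|^2$, and set*
$$\hat\xi_a\doteq\operatorname{sgn}\langle X_a^{(k+4)},\hat z\rangle\cdot\mathbf 1\big\{|\langle X_a^{(k+4)},\hat z\rangle|>2\sqrt{\log M}\big\}.$$
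*Under the null law, $\hat\xi=0$ with high probability. Under the planted law, fix $\xi$ and $u$ satisfying (6), and suppose that some $z\in\mathcal V$ has $|\langle z,v\rangle|\ge\eta$. Then $\hat\xi=\pm\xi$ with high probability.*

*Proof.* The vector $\hat z$ is independent of $W^{(k+4)}$. Therefore
$$\mathbb P\big(\|W^{(k+4)}\hat z\|_\infty>2\sqrt{\log M}\big)\le2/M, \tag{9}$$
which proves the claim under the null law.

Under the planted law, let $\Delta=\|\xi\|_0\|\mu\|^2$. By (6), $\Delta\ge\frac\kappa{4h}\sqrt{MN}$. For $z\in\mathcal V$, the vector $g_z=W^{(k+3)}z$ is standard Gaussian, and
$$\|X^{(k+3)}z\|^2-M=\Delta\langle z,v\rangle^2+2\langle\mu,z\rangle\langle\xi,g_z\rangle+(\|g_z\|^2-M).$$
Put $r=\log(N|\mathcal V|)=o(N)$. We apply the Gaussian and chi-squared tail bounds [LM00] and take a union bound over $\mathcal V$. With probability at least $1-4/N$, for all $z\in\mathcal V$, the last two terms have total absolute value at most
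$$2\sqrt{2r\Delta}+2\sqrt{Mr}+2r=o(\Delta).$$
On this event $\langle\hat z,v\rangle^2\ge\eta^2-o(1)$. By (3) and (6),
$$\langle\mu,\hat z\rangle^2\gtrsim\sqrt{N/L}\ge\log^{3/2}N,$$
so $|\langle\mu,\hat z\rangle|>4\sqrt{\log M}$ for large $N$. Since $X^{(k+4)}\hat z=\langle\mu,\hat z\rangle\xi+W^{(k+4)}\hat z$, the bound (9) gives $\hat\xi=\operatorname{sgn}\langle\mu,\hat z\rangle\,\xi$ with high probability. ∎

### 6.3 Proof of Theorem 6.1

Run Algorithm 2, form $\mathcal V$ by Lemma 6.2, and output the vector $\hat\xi$ of Lemma 6.3. The triple $(\xi,u,\mathcal V)$ is independent of $W^{(k+3)}$ and $W^{(k+4)}$, so Lemma 6.3 applies conditionally on it. Its assumptions hold with high probability by (6) and Lemma 6.2. ∎

## 7 Hardness of Certification and Detection

### 7.1 Certifying the Injective Norm

A *$\lambda$-certifier* is an algorithm that never accepts a symmetric tensor $Y$ with $\max_{\|z\|=1}\langle Y,z^{\otimes k}\rangle\ge\lambda\sqrt N$. Its success probability is the probability that it accepts $G$.

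**Theorem 7.1 (Reduction to Certification).** *Assume (3), and let $1\le\lambda\le\lambda_*$. Suppose a $\lambda$-certifier runs in time $t$ and succeeds with probability at least $p$, where $\log(1/p)=o(N)$. Then detection in $\mathrm{SPCA}(M,N,L,\kappa)$ is possible in time $J^2\,t\,p^{-4}\,\mathrm{poly}(N)$.*

*Proof.* Run Algorithm 2. For each $w\in\mathcal W$, run the certifier $R=\lceil N^2Jp^{-4}\rceil$ times on
$$Y=\operatorname{Sym}\big(\tfrac12T(w)+\tfrac{\sqrt3}2Z'\big),$$
with a fresh standard Gaussian $Z'$ each time. Answer "null" if every $w$ has at least one accepted run, and "planted" otherwise.

Under the null law, each $T(w)$ is standard Gaussian. Apply Lemma 3.2 to the acceptance probability, with $b=0$ and $\delta=1/(NJ)$, and take a union bound over $\mathcal W$. With probability at least $1-1/N$, every run accepts with conditional probability at least $p^4/(8NJ)$. In that case the answer is wrong with probability at most $Je^{-N/8}=o(1)$.

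Under the planted law, condition on $\mathcal F$ and suppose that (5) holds. In each run at $w^*$,
$$\langle Y,v^{\otimes k}\rangle\ge2\lambda\sqrt N-\tfrac12+g,\qquad g\sim\mathcal N(0,1).$$
Since $\lambda\ge1$, the right-hand side is at least $\lambda\sqrt N$ except with probability $e^{-N/4}$. As $\log R=o(N)$, with high probability none of these runs is accepted. ∎

### 7.2 Detection for Even $k$

**Theorem 7.2 (Reduction to Detection).** *Assume (3), let $k$ be even, and let $0\le\lambda\le\lambda_*/\log N$. Fix $\gamma>0$. Suppose a test runs in time $t$, and its acceptance probability on (1) exceeds its acceptance probability on $G$ by at least $\gamma$. Then detection in $\mathrm{SPCA}(M,N,L,\kappa)$ is possible in time $t\cdot\mathrm{poly}(N)$.*

*Proof.* Let $T$ be the single tensor produced by Algorithm 2. Let $\psi(S)$ be the probability that the test accepts $\operatorname{Sym}(O^{\otimes k}S)$ for a Haar matrix $O$, and put $\psi_0=\mathbb E\psi(Z)$.

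For each $\rho\in\mathcal R$ with $\rho\le1/\log N$, estimate $P_\rho\psi(T)$ from $N$ independent trials. By Hoeffding's inequality, with high probability all the estimates have error at most $\gamma/16$. The estimate at $\rho=0$ is an estimate of $\psi_0$. Answer "planted" if some other estimate exceeds it by more than $\gamma/2$.

Gaussian integration by parts gives
$$\nabla P_\rho\psi(S)=\frac\rho{\sqrt{1-\rho^2}}\,\mathbb E\big[Z'\,\psi(\rho S+\sqrt{1-\rho^2}\,Z')\big],$$
so $P_\rho\psi$ is $2\rho$-Lipschitz. Suppose $T$ is Gaussian with identity covariance. By Gaussian concentration, $P_\rho\psi(T)$ is within $\gamma/8$ of its mean except with probability $2\exp(-c\gamma^2\log^2N)$. This allows a union bound over $\rho$.

Under the null law, all these means equal $\psi_0$. Hence, with high probability, every estimated difference is at most $\gamma/4$.

Under the planted law, condition on $\mathcal F$ and suppose that (5) holds. Then $\rho^*\le1/\log N$, so the shift $b$ in (8) has norm $o(1)$. Such a shift changes a standard Gaussian law by $o(1)$ in total variation. Thus $P_{\rho^*}\psi(T)$ has mean at least $\psi_0+\gamma-o(1)$. With high probability, the estimated difference at $\rho^*$ is at least $3\gamma/4-o(1)$. ∎

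### 7.3 Proof of Corollary 1.4

Let $\delta_*=1-4\alpha/(k-2)$. Suppose that an algorithm as in the corollary exists, so that $t$ and $1/p$ are at most $\exp(N^{\delta_0})$. Choose $\delta\in(\delta_0,\delta_*)$, and set
$$L=N^\delta,\qquad\sigma=\frac{(k-2)(\delta_*-\delta)}4,\qquad\sigma'=\min\{\sigma,\delta\},\qquad m=\lceil N^{\delta-\sigma'}\rceil.$$
Then (3) holds for large $N$, and $\log(1/p)=o(N)$. We have $(N/L)^{(k-2)/4}=N^{\alpha+\sigma}$ and $\sqrt{m/L}\ge N^{-\sigma/2}$. For either parity of $k$, it follows that
$$\lambda_*\ge c_0N^{\alpha+\sigma/2}\ge\lambda\log N.$$

Apply Theorem 6.1, 7.1 or 7.2, according to the task. We obtain an algorithm that detects in $\mathrm{SPCA}(N^{2k},N,L,\kappa)$ in time
$$\exp\big(O(N^{\delta_0}+N^{\delta-\sigma'}\log N)\big).$$
For some constant $\gamma>0$ and all large $N$, this is at most $\exp(L^{1-\gamma})$. This contradicts Hypothesis 1.1. ∎

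**Remark 7.3.** Theorems 6.1 and 7.1 lose no logarithmic factors. Suppose, more strongly, that $\mathrm{SPCA}(N^{2k},N,L,\kappa)$ has no $N^{o(L)}$-time detection algorithm whenever $L\to\infty$ and $L\le N^{1-\Omega(1)}$. Then recovery and certification have no $N^{o(\ell)}$-time algorithm for $\ell$ in the same range. To see this, take $L=\varepsilon^3\ell$ and $m=\lceil\varepsilon L\rceil$, with $\varepsilon\to0$ sufficiently slowly. Then $\lambda_*\ge c_0\varepsilon^{-1/4}\lambda\ge\lambda$, and the reduction runs in time $N^{o(L)}$. Under this stronger assumption, no polynomial-time algorithm achieves weak recovery at any $\lambda=o(\lambda_{\rm ALG})$, so the threshold attained in [DS26b] has the optimal order.
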